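# CLOSED SUMS OF BOUNDED CONVEX SETS AND THE CODIMENSION OF A BANACH SPACE IN ITS BIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real Banach space has codimension at most $d$ in its bidual if and only if a finite sum of bounded closed convex sets is closed whenever all non-negative linear combinations of at most $d+1$ of the sets are closed. The case $d=0$ is a classical characterization of reflexivity. The possible patterns of closedness in a finite family of bounded closed convex sets are determined. The criterion extends, with $n+d+1$ in place of $d+1$, to sets within bounded distance of an $n$-dimensional subspace.

**Keywords** Closedness, Minkowski sum, Quasi-reflexive space, Helly number

**MR Subject Classification** 46B10, 52A05, 52A35

## §1. Introduction

This paper determines how many bounded closed convex sets must be examined at a time in order to know that a long sum of such sets is closed. Beaulieu and Zhou [4] proved that the difference of two closed convex subsets of a Banach space $E$ is closed if one of them is finite dimensional and their asymptotic cones meet in a linear subspace. They also recall from Köthe [9] that sums of bounded closed convex sets are always closed exactly when $E$ is reflexive. For bounded sets in a non-reflexive space one may still ask whether closedness for pairs, or for triples, forces closedness for any number of summands. We show that the answer depends on $E$ only through $\dim E''/E$, and that it determines this dimension.

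All spaces are real and all convex sets are non-empty. Given convex sets $A_1,\dots,A_m$ and $t\in\mathbb R_+^m$, we call
$$S(t)=t_1A_1+\dots+t_mA_m$$
a *combination* of these sets. Its *length* is the number of non-zero $t_i$. By convexity, $S(t)+S(t')=S(t+t')$. We write $\mathbf 1=(1,\dots,1)$.

**Theorem 1.1.** *Let $E$ be a Banach space and $d\ge0$ an integer. Then $\dim E''/E\le d$ if and only if any one of the following holds for all finite families $A_1,\dots,A_m$ of bounded closed convex subsets of $E$.*

(a) *If all combinations of length at most $d+1$ are closed, then $A_1+\dots+A_m$ is closed.*

(b) *If $\operatorname{conv}\bigcup_{i\in I}A_i$ is closed whenever $|I|\le d+1$, then $\operatorname{conv}\bigcup_{i\le m}A_i$ is closed.*

(c) *If $A_1+\dots+A_m$ is not closed, then $\mathbf 1$ lies in a subspace $V\subset\mathbb R^m$ of codimension at most $d$ such that $S(t)$ is non-closed for every $t\in V$ with positive coordinates.*

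For $d=0$, (a) is the theorem quoted from [9]. Thus pairs suffice in the James space $J$, triples are needed in $J\oplus J$, and no finite number suffices in $c_0$ or $\ell_1$. The examples come from the next theorem, which allows one to prescribe linear relations as in (c).

**Theorem 1.2.** *Let $d\ge1$ be an integer with $d\le\dim E''/E$, and let $v_{i\alpha}\in\mathbb R^d$ for $1\le i\le m$, $1\le\alpha\le N$. There are bounded closed convex sets $A_1,\dots,A_m\subset E$ such that, for $t\in\mathbb R^m_+$, the set $S(t)$ is non-closed if and only if for some $\alpha$*
$$\sum_i t_iv_{i\alpha}=0\quad\text{and the terms }t_iv_{i\alpha}\text{ are not all zero.}\tag{1.1}$$

**Corollary 1.1.** *Let $\Delta$ be a family of non-empty subsets of $\{1,\dots,m\}$ which contains the singletons.*

(i) *There are bounded closed convex sets $A_i\subset E$ with*
$$\Delta=\{I\ne\emptyset;\ \text{all combinations of }(A_i)_{i\in I}\text{ are closed}\}$$
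*if and only if $\Delta$ is stable under taking non-empty subsets and every minimal non-empty set outside $\Delta$ has at most $1+\dim E''/E$ elements.*

(ii) *If $E$ is not reflexive, there are always bounded closed convex sets $A_i\subset E$ with $\Delta=\{I\neq\emptyset;\ \sum_{i\in I}A_i\text{ is closed}\}$.*

By (ii), the coefficients cannot be omitted from (a) in any non-reflexive space. It also follows that a non-closed difference of two bounded closed convex sets may become closed when a third one is added.

Finally we admit unbounded sets. The following class contains both the bounded sets and the finite dimensional sets of [4], and, as in [4], one summand is unrestricted.

**Theorem 1.3.** *Let $E$ be infinite dimensional with $\dim E''/E=d<\infty$, and let $F\subset E$ be a subspace of dimension $n$. Let $A_1,\dots,A_m$ be closed convex sets such that*
$$\sup_{a\in A_i}\operatorname{dist}(a,F)<\infty\quad\text{for all }i\text{ with at most one exception.}\tag{1.2}$$
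*If all combinations of length at most $n+d+1$ are closed, then $A_1+\dots+A_m$ is closed. If $n+d\ge1$, the number $n+d+1$ cannot be lowered, even when (1.2) holds without exception.*

The upper bounds rest on a description of the closure of a sum. Here cl denotes the norm closure.

**Proposition 1.1.** *Let $\dim E''/E=d<\infty$ and $\dim F=n$, and let the convex sets $A_1,\dots,A_m$ satisfy (1.2). For each $x\in\operatorname{cl}S(\mathbf 1)$ there are finitely many $t^j\in\mathbb R^m_+$, each with at most $n+d+1$ non-zero coordinates, such that*
$$\sum_jt^j=\mathbf 1\quad\text{and}\quad x\in\sum_j\operatorname{cl}S(t^j).$$

The closedness criteria of Dieudonné [7], Attouch and Brezis [2], and Adly, Ernst and Théra [1] concern two sets, under local compactness or reflexivity. Spaces with $\dim E''/E<\infty$ are the quasi-reflexive spaces of Civin and Yood [5]. They have been characterized through basic sequences [6, 13] and through weak\* sequential closures [10]. We know of no earlier result relating the closedness of sums to a non-zero value of $\dim E''/E$.

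Two of our tools have classical models. Lemma 2.1 is a relative of Reay's decomposition of positive bases [12] (see also [3]), and is proved by Radon's partition argument. Lemma 3.1 is a vector form of the triangular systems of Pták [11] and James [8] (compare [6, 13]). We do not know whether the numbers above remain optimal for sets with non-empty interior.

## §2. Proof of Proposition 1.1

Our convex cones contain $0$ but need not be closed. The dimension of a cone is that of its span. For a family of cones $K_i$ we write $K_I=\bigcap_{i\in I}K_i$, and we put $[m]=\{1,\dots,m\}$.

**Lemma 2.1.** *Let $K_1,\dots,K_m$ be convex cones in a finite dimensional space such that $K_{[m]}$ is a linear subspace. Every non-empty $C\subset[m]$ is contained in a set $I$ such that $K_I$ is a linear subspace and*
$$|I|+\dim K_I\le|C|+\dim K_C.\tag{2.1}$$

**Proof.** Take a maximal $I\supset C$ satisfying (2.1), and suppose that $K_I$ is not a subspace. Then some linear form $u$ is non-negative and not identically zero on $K_I$. It vanishes on the subspace $K_{[m]}$. Choose a minimal $J\subset[m]\setminus I$ such that $u$ vanishes on $K_{I\cup J}$. Then $J\ne\emptyset$, and for each $j\in J$ there is $\psi_j\in K_{(I\cup J)\setminus\{j\}}$ with $u(\psi_j)=1$.

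We claim that the $\psi_j$ are linearly independent modulo the span of $K_{I\cup J}$. Otherwise $\sum c_j\psi_j=\omega-\omega'$ with $\omega,\omega'\in K_{I\cup J}$ and $(c_j)\ne0$. Applying $u$ gives $\sum c_j=0$, so some $c_j$ is positive. Put
$$\psi=\omega'+\sum_{c_j>0}c_j\psi_j=\omega+\sum_{c_j<0}|c_j|\psi_j .$$
For each $j\in J$, one of these expressions omits $\psi_j$, and so $\psi\in K_j$. Thus $\psi\in K_{I\cup J}$ and $u(\psi)>0$, which is impossible.

The claim gives $\dim K_{I\cup J}\le\dim K_I-|J|$, contrary to the maximality of $I$. ∎

**Proof of Proposition 1.1.** Choose $a_i^p\in A_i$ with $\sum_ia_i^p\to x$, and a continuous projection $P$ onto $F$. All limits in $p$ are taken along a fixed free ultrafilter.

The sequences $(a_i^p-Pa_i^p)_p$ are bounded by (1.2). This includes the exceptional index, because their sum converges. Let $\beta_i\in E''$ be their weak\* limits, and let $q_i$ be the class of $\beta_i$ in $E''/E$. Then $\sum\beta_i=x-Px$, so $\sum q_i=0$.

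Consider the convex cones
$$D_i=\{\psi\in F';\ \lim_p\psi(Pa_i^p)<+\infty\}.$$
On the subspace $D_i\cap(-D_i)$ this limit is finite and linear in $\psi$, so it equals $\psi(b_i)$ for some $b_i\in F$. Let $L_I\subset F$ be the annihilator of $D_I$. If $\psi\in D_{[m]}$, all $m$ limits are finite, since $\sum_iPa_i^p\to Px$. Hence $D_{[m]}$ is a subspace, and
$$z:=x-\sum_i(\beta_i+b_i)=Px-\sum_ib_i\in L_{[m]}.$$

Let $T=\{t\in\mathbb R^m_+;\ \sum t_iq_i=0\}$. We claim that if $t\in T$ has support $I$ and $D_I$ is a subspace, then
$$\sum_it_i(\beta_i+b_i)+L_I\subset\operatorname{cl}S(t).\tag{2.2}$$
Indeed, a point $y$ of the left side lies in $E$, because $t\in T$. Let $\varphi\in E'$ be bounded above on $S(t)$. Then $\varphi$ is bounded above on each $A_i$ with $i\in I$, so $\varphi|_F\in D_I=-D_I$. Consequently
$$\varphi(y)=\lim_p\varphi\Big(\sum_it_ia_i^p\Big)\le\sup_{S(t)}\varphi,$$
and (2.2) follows from the Hahn–Banach theorem.

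It remains to decompose $\mathbf 1$ into vectors of small support to which (2.2) applies. The pointed polyhedral cone $T$ is generated by finitely many vectors $r^j$ spanning its extreme rays. Let $C_j$ be the support of $r^j$. These supports cover $[m]$, since $\mathbf 1\in T$. By extremality, the linear relations among $(q_i)_{i\in C_j}$ form a one-dimensional space, so these vectors have rank $|C_j|-1$.

In the $(n+d)$-dimensional space $F'\times(E''/E)'$, put
$$K_i=D_i\times\{\chi;\ \chi(q_i)\le0\}.$$
Since $\sum q_i=0$, the cone $K_{[m]}$ is a subspace. If $(\psi,\chi)\in K_{C_j}$, then $\chi(q_i)=0$ for all $i\in C_j$. Hence $|C_j|+\dim K_{C_j}\le n+d+1$. Lemma 2.1 gives $I_j\supset C_j$ such that $|I_j|\le n+d+1$ and $K_{I_j}$ is a subspace.

In particular $D_{I_j}$ is a subspace, and by polarity so is the cone generated by $(q_i)_{i\in I_j}$. That cone then contains $-\sum_{i\in I_j}q_i$, so some $s^j\in T$ has support exactly $I_j$. For small $\varepsilon>0$ the vector $\mathbf 1-\varepsilon\sum_js^j$ belongs to $T$, and hence equals $\sum_jc_jr^j$ with $c_j\ge0$. The vectors $t^j=c_jr^j+\varepsilon s^j$ belong to $T$, have supports $I_j$, and add up to $\mathbf 1$.

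Finally, the subspaces $D_{I_j}$ intersect in $D_{[m]}$, so $L_{[m]}=\sum_jL_{I_j}$. Write $z=\sum z_j$ with $z_j\in L_{I_j}$. Then
$$x=\sum_j\Big(\sum_it_i^j(\beta_i+b_i)+z_j\Big),$$
and (2.2) completes the proof. ∎

## §3. Proof of Theorem 1.2

We first construct sequences along which a loss of mass can be measured by a vector of $\mathbb R^d$.

**Lemma 3.1.** *Let $Y$ be a Banach space with $\dim Y''/Y\ge d$. There are uniformly bounded linear maps $U_k:\mathbb R^d\to Y$, $k\ge1$, with the following property. If $(\sigma^p)$ is a bounded sequence in $\ell_1(\mathbb R^d)$ converging coordinatewise to $\sigma$, and $\sum_kU_k\sigma_k^p\to y$ in norm, then*
$$y=\sum_kU_k\sigma_k\qquad\text{and}\qquad\sum_k\sigma_k^p\to\sum_k\sigma_k .\tag{3.1}$$

**Proof.** The case $d=0$ is trivial. We use Helly's lemma: if $X$ is a Banach space and $\xi\in X''$, then on any given finite subset of $X'$ the functional $\xi$ agrees with a point of $X$ of norm at most $\|\xi\|+1$.

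Choose $\xi_1,\dots,\xi_d\in Y''$ independent modulo $Y$, and $\Theta_1,\dots,\Theta_d\in Y'''$ vanishing on $Y$ with $\Theta_i(\xi_j)=\delta_{ij}$. Suppose that $U_1,\dots,U_{k-1}$ are defined, and let $Z_{k-1}$ be the sum of their ranges. We make three choices.

1. Helly's lemma for $\Theta_i$ gives $g_{ki}\in Y'$ vanishing on $Z_{k-1}$, with $\xi_j(g_{ki})=\delta_{ij}$.
2. We take a finite subset $H_k$ of the unit ball of $Y'$ with $\max_{h\in H_k}|h(z)|\ge\|z\|/2$ on $Z_{k-1}$.
3. Helly's lemma for $\xi_j$ gives $u_{kj}\in Y$ which agrees with $\xi_j$ on all $g_{li}$ and on all $H_l$ with $l\le k$.

Set $U_kv=\sum_jv_ju_{kj}$ and $G_k=(g_{k1},\dots,g_{kd})$. These maps are uniformly bounded, and
$$G_lU_k=\mathrm{Id}\quad(l\le k),\qquad G_lU_k=0\quad(l>k).$$
Let $Z=\operatorname{cl}\bigcup_k Z_k$. Then $G_lz\to0$ for every $z\in Z$. For $h\in H_l$ we have $hU_k=hU_l$ when $k\ge l$. Checking on the range of each $U_k$, we obtain
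$$h=\sum_{k<l}hU_k(G_k-G_{k+1})+hU_lG_l\quad\text{on }Z.$$
Since $\bigcup_l H_l$ is norming for $Z$, the maps $G_l$ separate the points of $Z$.

Now let $\sigma^p,\sigma,y$ be as in the statement. Then $y\in Z$ and $G_ly=\lim_p\sum_{k\ge l}\sigma^p_k$, so $(G_k-G_{k+1})y=\sigma_k$. Since $G_ly\to0$, it follows that $G_ly=\sum_{k\ge l}\sigma_k$. The case $l=1$ is the second assertion of (3.1). The first follows because the $G_l$ separate points. ∎

**Proof of Theorem 1.2.** Write $E=\mathbb R\oplus\mathbb R\oplus Y$ with $Y$ closed. Then $\dim Y''/Y\ge d$, and we take $U_k$ from Lemma 3.1. The set
$$Q=\Big\{\sum_k2^{-k}U_kc_k;\ c_k\in\mathbb R^d,\ |c_k|\le1\Big\}$$
is compact, convex and symmetric, and its span contains the range of every $U_k$.

Let $\Omega\subset\mathbb R$ be the countable compact set consisting of the integers $\alpha=1,\dots,N$ and the isolated points $\alpha\pm3^{-k}$, $k\ge1$. Define bounded maps $y_i:\Omega\to Y$ by
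$$y_i(\alpha\pm3^{-k})=U_kv_{i\alpha},\qquad y_i(\alpha)=0.$$

Fix $t\in\mathbb R^m_+$ and put $\tau=\sum t_i$. A *plan* for $t$ is a family $\mu=(\mu_i)$ of non-negative measures on $\Omega$ with total masses $t_i$. With $\bar\mu=\sum\mu_i$, set
$$a(\mu)=\int s\,d\bar\mu,\quad b(\mu)=\int s^2d\bar\mu,\quad\delta(\mu)=\int\operatorname{dist}(s,\mathbb Z)\,d\bar\mu,\quad y(\mu)=\sum_i\int y_i\,d\mu_i .$$
We say that $\mu$ *represents* the point $(a,b,y)\in E$ if
$$a=a(\mu),\qquad b(\mu)\le b\le\tau(N+1)^2,\qquad y\in y(\mu)+\delta(\mu)Q.\tag{3.2}$$
A plan is *balanced* if $\sum_{i,\alpha}\mu_i\{\alpha\}v_{i\alpha}=0$. It is *proper* if every term of this sum is zero.

Let $A_i$ be the set of points represented by proper plans for the $i$-th unit vector. It is non-empty and bounded. Since $\delta Q+\delta'Q=(\delta+\delta')Q$ for $\delta,\delta'\ge0$, it is convex, and $S(t)$ is exactly the set of points represented by proper plans for $t$. The closedness of $A_i$ will be obtained in Step 3.

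*Step 1. Every $x\in\operatorname{cl}S(t)$ is represented by a balanced plan.*

Let $x_p\to x$, where $x_p$ is represented by a proper plan $\mu^p$ and has third coordinate $y(\mu^p)+\delta(\mu^p)c_p$ with $c_p\in Q$. Passing to a subsequence, we may assume that $c_p$ converges and that $\mu_i^p\to\mu_i$ weak\* in $C(\Omega)'$. The functions $a,b,\delta$ pass to the limit, and therefore $y(\mu^p)$ converges in norm. We have
$$y(\mu^p)=\sum_kU_k\sigma_k^p,\qquad\sigma_k^p=\sum_{i,\alpha}\mu_i^p\{\alpha-3^{-k},\alpha+3^{-k}\}\,v_{i\alpha}.$$
The sequence $(\sigma^p)$ is bounded in $\ell_1(\mathbb R^d)$ and converges coordinatewise to the sequence $\sigma$ defined in the same way from $\mu$. By (3.1), $y(\mu^p)\to y(\mu)$. Thus $\mu$ represents $x$.

The sets $\Omega_\alpha=\Omega\cap(\alpha-\frac12,\alpha+\frac12)$ are open and closed in $\Omega$. Since $\mu^p$ is proper,
$$\sum_k\sigma_k^p=\sum_{i,\alpha}\mu_i^p(\Omega_\alpha)v_{i\alpha}\ \longrightarrow\ \sum_k\sigma_k+\sum_{i,\alpha}\mu_i\{\alpha\}v_{i\alpha}.$$
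The second part of (3.1) now shows that $\mu$ is balanced.

*Step 2. If $x=(a,b,y)$ is represented by a balanced plan $\mu$, and $\bar\mu$ is not concentrated at one point, then $x\in S(t)$.*

We may assume that $\mu$ is not proper, so that $g=\bar\mu\{1,\dots,N\}>0$. To *split* a plan at level $k$ means to move each atom of each of its measures at an integer $\alpha$, in two equal halves, to $\alpha\pm3^{-k}$. The result is always proper. Splitting the balanced plan $\mu$ gives a plan $\mu^{(k)}$ with
$$a(\mu^{(k)})=a(\mu),\quad y(\mu^{(k)})=y(\mu),\quad b(\mu^{(k)})=b(\mu)+g9^{-k},\quad\delta(\mu^{(k)})=\delta(\mu)+g3^{-k}.\tag{3.3}$$
We shall use the gain of order $3^{-k}$ in $\delta$ to remove the excess of order $9^{-k}$ in $b$.

The measure $\bar\mu$ has an atom at an integer $\alpha$ and another at some $s_0\ne\alpha$. Choose $s_1\in\Omega$ strictly between them. Within measures $\mu_i$ that carry these atoms, move a small mass $\varepsilon|s_0-s_1|$ from $\alpha$ to $s_1$ and the mass $\varepsilon|s_1-\alpha|$ from $s_0$ to $s_1$. This preserves $a(\mu)$ and strictly decreases $b(\mu)$. Splitting the resulting plan at a sufficiently high level, we obtain a proper plan $\nu$ with
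$$a(\nu)=a(\mu),\qquad\eta:=b(\mu)-b(\nu)>0 .$$
Only finitely many atoms have changed, so $y(\nu)-y(\mu)\in LQ$ for some $L>0$.

Put
$$\theta=\frac{g3^{-k}}{2(\delta(\mu)+L)},\qquad\mu'=(1-\theta)\mu^{(k)}+\theta\nu,$$
with $k$ so large that $\theta\le\frac12$ and $g9^{-k}\le\theta\eta$. Then $\mu'$ is a proper plan for $t$ with $a(\mu')=a$. By (3.3),
$$b(\mu')\le b(\mu)+g9^{-k}-\theta\eta\le b,\qquad\delta(\mu')\ge(1-\theta)\delta(\mu)+\tfrac12g3^{-k}=\delta(\mu)+\theta L .$$
Hence
$$y-y(\mu')=\big(y-y(\mu)\big)-\theta\big(y(\nu)-y(\mu)\big)\in(\delta(\mu)+\theta L)Q\subset\delta(\mu')Q .$$
So $\mu'$ represents $x$, and $x\in S(t)$.

*Step 3. Conclusion.*

Suppose that $x\in\operatorname{cl}S(t)\setminus S(t)$. By Steps 1 and 2, $x$ is represented by a balanced plan which is not proper and is concentrated at one point. This point must be an integer $\alpha$, and then (1.1) holds. Since (1.1) cannot hold for a unit vector $t$, every $A_i$ is closed.

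Conversely, assume (1.1), and let $\mu$ be the plan for $t$ concentrated at $\alpha$. It is balanced and not proper. By (3.3), $\tau(\alpha,\alpha^2+9^{-k},0)\in S(t)$ for all $k$, so $\tau(\alpha,\alpha^2,0)\in\operatorname{cl}S(t)$. By (3.2), any plan $\nu$ for $t$ which represents this point satisfies
$$\int(s-\alpha)^2\,d\bar\nu\le0 .\tag{3.4}$$
Thus $\nu=\mu$, which is not proper, and $S(t)$ is not closed. ∎

## §4. Proofs of Theorem 1.1 and Corollary 1.1

For bounded convex sets, compactness of the simplex gives
$$\operatorname{cl}\operatorname{conv}\bigcup_iA_i=\bigcup\Big\{\operatorname{cl}S(t);\ t\ge0,\ \sum t_i=1\Big\}.\tag{4.1}$$

**Proof of Theorem 1.1.** Assume first that $\dim E''/E\le d$. We use §2 with $F=\{0\}$.

(a) By Proposition 1.1, each $x\in\operatorname{cl}S(\mathbf 1)$ lies in a set $\sum_j\operatorname{cl}S(t^j)=\sum_jS(t^j)=S(\mathbf 1)$.

(b) Let $x\in\operatorname{cl}\operatorname{conv}\bigcup A_i$, and choose $t$ by (4.1) with $x\in\operatorname{cl}S(t)$. Apply Proposition 1.1 to the sets $t_iA_i$. Let $I_j$ be the support of $t^j$, and put $\theta_j=\sum_it_i^jt_i$. Then $\sum\theta_j=1$ and
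$$x\in\sum_j\theta_j\operatorname{cl}\operatorname{conv}\bigcup_{i\in I_j}A_i .$$
The closures may be removed by hypothesis, so $x\in\operatorname{conv}\bigcup A_i$.

(c) Let $x\in\operatorname{cl}S(\mathbf 1)\setminus S(\mathbf 1)$, and take $\beta_i$ as in §2. Put $\beta(t)=\sum t_i\beta_i$ and $V=\{t\in\mathbb R^m;\ \beta(t)\in E\}$. Then $V$ has codimension at most $d$, and $\beta(\mathbf 1)=x$. By (2.2), $\beta(s)\in\operatorname{cl}S(s)$ for $s\in V\cap\mathbb R^m_+$.

Suppose that $S(t)$ is closed for some $t\in V$ with positive coordinates. Choose $c>0$ with $c\mathbf 1\ge t$, and an integer $l\geq 1$ such that $s=(c\mathbf 1-t)/l\le t$. Then
$$\beta(t)\in S(t),\qquad\beta(s)+S(t-s)\subset\operatorname{cl}S(t)=S(t).$$
Adding $S((j+1)s)$ to the inclusion gives $\beta(s)+S(t+js)\subset S(t+(j+1)s)$ for $j\ge0$. By induction, $\beta(t+js)\in S(t+js)$. For $j=l$ this says that $cx\in cS(\mathbf 1)$, a contradiction.

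Assume now that $\dim E''/E\ge d+1$. Apply Theorem 1.2 with $N=1$ to the $d+2$ vertices of a simplex in $\mathbb R^{d+1}$ with barycentre $0$. Then $S(t)$ is non-closed exactly when $t$ is a positive multiple of $\mathbf 1$. So (a) and (c) fail.

By (4.1), the union of any $d+1$ or fewer of these sets has a closed convex hull. The point $(1,1,0)$ lies in the closed convex hull of all $d+2$ sets, by Step 3. A plan of total mass one representing it is concentrated at $1$, as in (3.4), and is not proper because no vertex is zero. So this point is not in the convex hull, and (b) fails. ∎

**Proof of Corollary 1.1.** If $\Delta$ contains every non-empty set, take $A_i=\{0\}$. We exclude this case.

(i) Necessity follows from Theorem 1.1(a), applied to the sets $t_iA_i$. For sufficiency, let $C_1,\dots,C_N$ be the minimal non-empty sets outside $\Delta$, and put $d=\max|C_\alpha|-1$. Let $(v_{i\alpha})_{i\in C_\alpha}$ be affinely independent vectors of $\mathbb R^d$ with sum zero, and let $v_{i\alpha}=0$ for $i\notin C_\alpha$. Condition (1.1) then says that $t$ is constant and positive on $C_\alpha$. Theorem 1.2 gives the required sets.

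(ii) Let $C_1,\dots,C_N$ be all the non-empty sets outside $\Delta$. The hyperplanes $\{v\in\mathbb R^m;\ \sum_{i\in I}v_i=0\}$, $I\neq\emptyset$, are distinct. So we can choose real numbers $v_{i\alpha}$ such that, for non-empty $I$, the sum $\sum_{i\in I}v_{i\alpha}$ vanishes exactly when $I=C_\alpha$. No $v_{i\alpha}$ is zero, since $|C_\alpha|\ge2$. Apply Theorem 1.2 with $d=1$. ∎

## §5. Proof of Theorem 1.3

The first assertion follows from Proposition 1.1, exactly as (a) did. For the second, assume $n+d\ge1$. We construct $n+d+1$ sets whose sum is not closed, although all shorter combinations are closed.

Write $E=F\oplus\mathbb Rw\oplus Y$ with $w\neq0$ and $Y$ closed, and take $U_k:\mathbb R^d\to Y$ from Lemma 3.1. Let $f_1,\dots,f_n$ and $e_1,\dots,e_d$ be bases of $F$ and $\mathbb R^d$. Put $f=\sum f_j$ and $e_0=-\sum_{i\ge1}e_i$, with empty sums equal to zero. Let $\Pi$ be the set of probability sequences $\lambda=(\lambda_k)_{k\ge1}$, and define
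$$A_0=\Big\{-hf+rw+\sum_k\lambda_kU_ke_0;\ \lambda\in\Pi,\ \max_k\lambda_k\le r\le1,\ h\ge1/r\Big\},$$
$$A_i=\Big\{\sum_k\lambda_kU_ke_i;\ \lambda\in\Pi\Big\}\quad(1\le i\le d),\qquad A_{d+j}=\mathbb R_+f_j\quad(1\le j\le n).$$
These sets are convex and lie within bounded distance of $F$.

Taking every $\lambda$ uniform on $\{1,\dots,p\}$, with $r=1/p$ and $h=p$, we see that the sum of all the sets contains $w/p$. Every point of this sum has a positive $w$-coordinate, so the sum is not closed.

Now suppose that some coordinate of $t=(t_0,\dots,t_{d+n})$ vanishes, and let $x_p\in S(t)$ converge to $x$. Denote the parameters of $x_p$ by $\lambda^{i,p}$ $(0\le i\le d)$, $r_p$ and $h_p$, choosing arbitrary constant values for the sets with $t_i=0$. We may assume that $r_p\to r$ and that $\lambda^{i,p}\to\lambda^i$ coordinatewise. Put $\gamma_i=1-\sum_k\lambda^i_k\ge0$.

Apply Lemma 3.1 to $\sigma^p_k=\sum_{i=0}^dt_i\lambda_k^{i,p}e_i$. It shows that the $Y$-component of $x$ is
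$$\sum_{i=0}^dt_i\sum_k\lambda_k^iU_ke_i,\tag{5.1}$$
and that $\sum_{i=0}^dt_i\gamma_ie_i=0$. The last relation means
$$t_i\gamma_i=t_0\gamma_0\qquad(1\le i\le d).\tag{5.2}$$

If $t_0=0$, then (5.2) gives $\lambda^i\in\Pi$ whenever $t_i>0$. The $F$-components of the $x_p$ lie in the closed cone $\sum_jt_{d+j}A_{d+j}$. Hence $x\in S(t)$.

If $t_0>0$, we claim that $r>0$. There are two cases.

- If $t_i=0$ for some $1\le i\le d$, then $\gamma_0=0$ by (5.2), and $r\ge\max_k\lambda_k^0>0$.
- If $t_{d+j}=0$ for some $1\le j\le n$, then the $f_j$-coordinate of $x_p$ is $-t_0h_p$. So $(h_p)$ is bounded, and $r_p\ge1/h_p$ gives $r>0$.

Since $\lambda_k^0\to0$, we can choose $\rho\in\Pi$ uniform on a finite set of at least $2/r$ indices at which $\lambda^0_k\le r/2$. Replace each $\lambda^i$ by $\lambda^i+\gamma_i\rho\in\Pi$. By (5.2) this does not change (5.1), and the new $\lambda^0$ still satisfies $\max_k\lambda_k^0\le r$.

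The $w$-coordinate of $x$ is $t_0r$. Finally, let $C$ be the cone generated by $-f$ and those $f_j$ with $t_{d+j}>0$. It is finitely generated, hence closed. The $F$-component of $x_p$ lies in $-t_0f/r_p+C$, so that of $x$ lies in $-t_0f/r+C$. Therefore $x\in S(t)$.

Thus all combinations of length at most $n+d$ are closed. Since $n+d\ge1$, these include the sets $A_i$ themselves. ∎
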